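\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\allowdisplaybreaks

\begin{document}
\title{Edge Resource Rental with Censored Demand:\\ Minimax Regret at Every Smoothness Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An application service provider on a shared edge platform must spread a limited budget over edge sites before it knows their demand. In each of $T$ slots it rents capacity at no more than $m$ of $N$ sites, and the demand at each site depends on a $D$-dimensional context. For $\alpha$-H\"older demand, Chen and Xu gave an algorithm with regret $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$. Later contextual combinatorial bandit methods improve the exponent for a fixed menu of rental contracts, but they lose logarithmic factors and a power of the menu size. In this paper, we determine the minimax regret for every $\alpha>0$, up to constants that depend only on $\alpha$ and $D$. With $\beta=\alpha/(2\alpha+D)$, it has order $N^{\beta}(mT)^{1-\beta}$ when the contexts are fixed in advance. It has order $(N\ln(eN/m))^{\beta}(mT)^{1-\beta}$ when the contexts may react to the past. Both rates are capped at $mT$. The upper bounds contain no $\log T$, hold for menus of any size, and need only the demand actually served, which is censored at the rented capacity. They are attained in polynomial time by an algorithm called Sliced Optimistic Edge Resource Rental (SOERR). Its main component is an optimistic local polynomial estimator that loses no logarithmic factor under adaptive sampling.
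\end{abstract}

\section{Introduction}\label{sec:intro}
Shared edge platforms let an Application Service Provider (ASP) run its service close to its users by renting servers for a few hours at a time. The ASP decides where to rent and how much, subject to a budget. The value of a rental depends on local demand, which changes with observable context and is revealed only where the service is deployed. Chen and Xu \cite{chenxu} formalized this as the edge resource rental (ERR) problem. Their main result \cite[Theorem 2]{chenxu} states that the regret of their algorithm COERR has leading order
\begin{equation}\label{eq:old}
\frac{2^DNB\lambda^{\max}d^{\max}}{w^{\min}}\,T^{\frac{2\alpha+D}{3\alpha+D}}\log T .
\end{equation}
Here $B$ is the budget, $w^{\min}$ the lowest price, $\lambda^{\max}$ the largest capacity, and $d^{\max}$ the largest delay reduction per task.

It is now well understood that optimism improves the exponent in \eqref{eq:old} to $(\alpha+D)/(2\alpha+D)$ when the number of contracts is fixed. Three issues stand between that fact and the minimax regret of ERR. First, a server admits only as many tasks as its capacity allows. A small rental therefore does not reveal the value of a large one, and learning each contract separately costs a power of the menu size. Second, smoothness beyond the Lipschitz case calls for polynomial fits. The ASP does not choose the contexts, so these fits may be badly conditioned, and their usual analysis loses factors of $\log T$. Third, contexts may depend on the past, as does the previous day's demand used in the experiments of \cite{chenxu}. Such contexts can keep returning to the places where the estimates are wrong. We resolve all three issues, with the following contributions.

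1) We design SOERR and bound its regret, for every $\alpha>0$, by a constant times
\[
\lambda^{\max}d^{\max}\,L^{\frac{D}{2\alpha+D}}\,(N\Lambda)^{\frac{\alpha}{2\alpha+D}}\,(mT)^{\frac{\alpha+D}{2\alpha+D}}
\]
(Theorem \ref{thm:upper}). Here $m\le \min\{N,B/w^{\min}\}$ bounds the number of sites rented at once, and $L\ge1$ is the normalized H\"older constant. We have $\Lambda=1$ for contexts fixed in advance and $\Lambda=\ln(eN/m)$ for reactive contexts. The bound holds with censored demand and does not depend on the number of contracts.

2) We prove matching lower bounds for all $N\ge2$, $m$, $T$ and $L\ge1$ (Theorem \ref{thm:lower}). They use one contract per site and uncensored demand. Hence censoring and large menus cost only a constant factor in the worst case, while reactive contexts cost a factor of order $(\ln(eN/m))^{\alpha/(2\alpha+D)}$ at long horizons.

3) We construct an online estimator for H\"older functions of any order whose overestimation and underestimation are controlled separately, without logarithmic loss and without any condition on the sampling points.

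4) We implement SOERR in polynomial time (Theorem \ref{thm:time}). The regret is still measured against the exact Oracle, whereas \cite[Theorem 3]{chenxu} compares approximate solutions with a $1/\delta$ fraction of the Oracle's utility.

Section \ref{sec:related} discusses earlier work and Section \ref{sec:model} gives the model. Section \ref{sec:alg} contains the algorithm and the regret bounds. Section \ref{sec:ext} treats the per-slot computation, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Related Work}\label{sec:related}
Throughout, $\beta=\alpha/(2\alpha+D)$. In this section $F$ is the number of contracts per site.

The exponent in \eqref{eq:old} also appears for contextual combinatorial bandits with volatile arms \cite{chenxulu}. Nika, Elahi and Tekin \cite{nika} improved it for Lipschitz rewards, obtaining $\tilde O(T^{(\bar D+1)/(\bar D+2)+\varepsilon})$ for an instance-dependent dimension $\bar D$. Methods of this kind apply to censored ERR in two ways. One can make each site--contract pair a base arm. For $\alpha\le1$, combinatorial UCB \cite{kveton} on a uniform grid then gives order $(NF\log T)^\beta(mT)^{1-\beta}$. One can also treat capacity as a further Lipschitz coordinate, which removes $F$ but restores the exponent of \eqref{eq:old} in the worst case. Qin and Zhang \cite{qin} recently reduced contextual combinatorial semi-bandits to online regression, with guarantees that are near-optimal over general function classes. With one rate-optimal H\"older regressor per base arm, their reduction yields $\tilde O((NF)^{1/2+\beta}m^{1/2-\beta}T^{1-\beta})$. Apart from logarithms, this exceeds our bound by the factor $F^{1/2+\beta}\sqrt{N/m}$. Without contexts, $\log T$ has been removed by the MOSS index \cite{moss} and its combinatorial version \cite{cmoss}. Our scale-dependent confidence levels follow the idea of MOSS.

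For single-play bandits with i.i.d.\ contexts, Perchet and Rigollet \cite{perchet} obtain the optimal order in $T$ for $\alpha\le1$ under a margin condition. Hu, Kallus and Mao \cite{hu} treat higher smoothness up to logarithms, under regularity conditions on the context distribution. Arbitrary contexts are handled by adaptive partitions \cite{slivkins} and by the regression reduction of Foster and Rakhlin \cite{squarecb}. Liu, Wang and Singh \cite{liu} exploit higher smoothness by running a misspecified linear bandit in each cell, and our estimator starts from that idea. Linear contextual bandits have an unavoidable logarithmic factor in $T$ \cite{li}, so we pass information from each cell to its children. Our randomization is the log-barrier rule of \cite{foster}, in the combinatorial form and with the Frank--Wolfe implementation of \cite{qin}. We apply it to optimistic estimates and charge it only for underestimation. This is what reduces its polynomial cost in $N/m$ to a logarithmic one.

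Censored demand has been studied at length in inventory control, for example in \cite{lugosi}. Han et al.\ \cite{han} give near-minimax rates for nonparametric contextual pricing and stocking of a single product, with i.i.d.\ contexts and $\alpha\le1$. Our decomposition of capacity is a chaining argument. Chaining was applied to one-sided feedback by Cesa-Bianchi et al.\ \cite{chaining}, who compete with Lipschitz policies under adversarial losses.

Finally, Jin \cite{jin} separates adaptive from oblivious action sets in linear bandits. Bacchiocchi, Cesari and Colomboni \cite{bacch} obtain a logarithmic term in a high-probability lower bound for adversarial bandits by switching off an arm's advantage after a fixed number of plays. Our reactive lower bound uses the same device, implemented through the contexts of a fixed stochastic model.

\section{System Model}\label{sec:model}
\subsection{Sites, Contracts and Budget}
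We follow the model of \cite{chenxu}. Site $n\in\{1,\dots,N\}$ offers a finite menu $F_n$ of contracts. Contract $f\in F_n$ has price $w_n(f)\ge0$ and admits up to $c_n(f)\in[0,\lambda^{\max}]$ tasks per slot. Each menu contains the empty contract $0$, with $w_n(0)=c_n(0)=0$. Let $\cC_n=\{c_n(f):f\in F_n\}$.

A rental decision $\f=(f_1,\dots,f_N)$ is affordable if $\sum_n w_n(f_n)\le B$. Let $m\in\{1,\dots,N\}$ be a known bound on the number of nonempty contracts in an affordable decision. If each nonempty contract costs at least $w^{\min}\in(0,B]$, one may take $m=\min\{N,\lfloor B/w^{\min}\rfloor\}$.

\subsection{ASP Utility and Feedback}
At the start of slot $t$, the ASP sees a context $x_n^t\in\cX=[0,1]^D$ for each site. It also sees the delay reduction $\Delta_n^t(f)\le d^{\max}$ gained by each task served under contract $f$, with $\Delta_n^t(0)=0$. We call these data the \emph{side information}. In \cite{chenxu}, $\Delta_n^t$ is derived from transmission and processing delays, but its form plays no role here. Given demands $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_N)$, the utility is
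\[
U^t(\f;\boldsymbol\lambda)=\sum_{n=1}^N\Delta_n^t(f_n)\min\{\lambda_n,c_n(f_n)\}.
\]
A contract with negative delay reduction is dominated by the empty one. We let $\cF^t$ be the set of affordable decisions that use no such contract.

After choosing $\f^t\in\cF^t$, the ASP observes only the served demand $y_n^t=\min\{\lambda_n^t,c_n(f_n^t)\}$. Conditionally on everything up to and including this choice, $\lambda_n^t\ge0$ is distributed as a random variable $\lambda_n(x_n^t)$ with unknown law. Demands at different sites may be dependent.

\subsection{Problem Formulation}
The ASP seeks to maximize its expected utility over $T$ slots. The side information is \emph{oblivious} if it is an arbitrary sequence fixed in advance. By conditioning, this covers any random sequence generated independently of the interaction, such as an i.i.d.\ one. It is \emph{reactive} if in each slot it may depend on the demand laws and on all earlier decisions and demands. We set
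\begin{equation}\label{eq:eps}
\Lambda=\begin{cases}1&\text{(oblivious)},\\ \ln(eN/m)&\text{(reactive)},\end{cases}
\qquad
\epsilon=\min\Big\{1,\;L^{1-2\beta}\Big(\frac{N\Lambda}{mT}\Big)^{\beta}\Big\},
\end{equation}
where $\alpha>0$ and $L\ge1$ are the known smoothness parameters of Assumption \ref{ass:holder} below.

Outside the statements of the assumptions and theorems, we choose units so that $\lambda^{\max}=d^{\max}=1$. We write $y_+=\max\{y,0\}$. The letter $C$ denotes constants that depend only on $\alpha$ and $D$ and may change from line to line.

\section{Edge Resource Rental as Bandits over Capacity Slices}\label{sec:alg}
\subsection{Oracle Solution and Regret}
Let $\mu_n(x,c)=\E\min\{\lambda_n(x),c\}$. The expected utility of $\f$ in slot $t$ is $\bar U^t(\f)=\sum_n\Delta_n^t(f_n)\mu_n(x_n^t,c_n(f_n))$. The Oracle picks a maximizer $\f^{*,t}\in\cF^t$ of $\bar U^t$, breaking ties by a fixed rule. The regret is
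\[
R(T)=\sum_{t=1}^T\big(\bar U^t(\f^{*,t})-\bar U^t(\f^t)\big).
\]
The Oracle of \cite{chenxu} maximizes $U^t$ at the mean demand. Its expected utility is at most $\bar U^t(\f^{*,t})$, so our upper bounds hold against it too.

\subsection{Sliced Optimistic Edge Resource Rental Algorithm}
If $\epsilon=1$, every policy has regret at most $mT\epsilon$. We therefore assume $\epsilon<1$ when describing and analyzing the algorithm. Let $J=\lceil\log_2(1/\epsilon)\rceil$. For $1\le j\le J$ put
\begin{equation}\label{eq:par}
r_j=2^{1-j},\qquad \epsilon_j=2^{-\beta j}\epsilon,\qquad \ell_j=j\Lambda,\qquad \gamma_j=\frac{m\epsilon_j}{N2^j},
\end{equation}
and let $\Gamma=m\sum_{j=1}^J\epsilon_j$. Note that $\epsilon_j\le\epsilon<r_j$ and $\Gamma\le Cm\epsilon$.

\subsubsection{Slicing}
The dyadic intervals of depth $j$ are the sets $[k2^{-j},(k+1)2^{-j})$, $0\le k<2^j$, with the last one closed. A \emph{slice} of depth $j\in\{1,\dots,J\}$ is a pair $i=(n,I)$, where $I$ is such an interval that meets $\cC_n$. There are at most $N2^j$ slices of depth $j$. For such a slice we write $r_i,\epsilon_i,\ell_i,\gamma_i$ for the parameters of its depth. In particular $\sum_i\gamma_i\le\Gamma$.

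Let $I'$ be the dyadic interval of depth $j-1$ containing $I$. The slice has endpoints $a_i=\min(\cC_n\cap I')$ and $a_i'=\min(\cC_n\cap I)$. Its \emph{load} in slot $t$ is
\[
\min\{\lambda_n^t,a_i'\}-\min\{\lambda_n^t,a_i\}\in[0,r_i],
\]
with conditional mean $G_i^t=\mu_n(x_n^t,a_i')-\mu_n(x_n^t,a_i)$. Let $\cS(\f)$ be the set of slices $(n,I)$ with $f_n\ne0$ and $c_n(f_n)\in I$. It contains at most $m$ slices of each depth. For a vector $G$ indexed by slices, define
\[
V^t(\f;G)=\sum_{i=(n,I)\in\cS(\f)}\Delta_n^t(f_n)\,G_i .
\]

\begin{lemma}\label{lem:slice}
The load of every slice in $\cS(\f^t)$ can be computed from the feedback of slot $t$. Moreover, for all $\f\in\cF^t$ and all vectors $G,G'$,
\begin{align}
0\le \bar U^t(\f)-V^t(\f;G^t)&\le m\epsilon,\label{eq:approx}\\
V^t(\f;G)-V^t(\f;G')&\le\sum\nolimits_{i\in\cS(\f)}(G_i-G_i')_+ .\label{eq:lip}
\end{align}
\end{lemma}
\begin{proof}
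For $i=(n,I)\in\cS(\f^t)$ we have $a_i\le a_i'\le c_n(f_n^t)$, so replacing $\lambda_n^t$ by $y_n^t$ does not change the load. At a site rented with capacity $c$, the means of its $J$ slices telescope to $\mu_n(x_n^t,c')$ for some $c'\in[c-2^{-J},c]$, because $\min\cC_n=0$. The function $\mu_n(x,\cdot)$ is nondecreasing and $1$-Lipschitz, and $2^{-J}\le\epsilon$. Since $\Delta_n^t(f_n)\in[0,1]$, both inequalities follow.
\end{proof}

\subsubsection{Estimation}
Each slice has its own estimator. We first state what is required of it, and construct one in Section \ref{sec:tree}.

\begin{definition}[Smoothness]\label{def:smooth}
A function $g$ on $\cX$ is \emph{$(\alpha,L')$-smooth} if for each $x\in\cX$ there is a polynomial $P_x$ of degree less than $\alpha$ such that $|g(x')-P_x(x')|\le L'\|x'-x\|^\alpha$ for all $x'\in\cX$. The norm is Euclidean.
\end{definition}

For $\alpha\le1$ this is the usual H\"older condition. For $\alpha>1$ it covers the higher-order H\"older classes, whereas the first-order inequality used in \cite{chenxu} then admits only constants.

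An estimator $\Theta(L',\eta,\ell)$ has parameters $L'\ge1$, $\eta\in(0,1]$ and $\ell\ge1$. Before slot $t$ it outputs a function $\hat g^t:\cX\to[0,1]$ computed from its samples so far. A \emph{stream for $g$} is a sequence $(x^t,\iota^t,Z^t)_{t\le T}$ with a filtration $(\mathcal G^t)$ such that:
\begin{itemize}
\item $x^t\in\cX$ and $\iota^t\in\{0,1\}$ are $\mathcal G^t$-measurable;
\item $Z^t\in[0,1]$ is $\mathcal G^{t+1}$-measurable, and $\E[Z^t\mid\mathcal G^t]=g(x^t)$.
\end{itemize}
The estimator receives $(x^t,Z^t)$ exactly when $\iota^t=1$. Let $\nu=\sum_t\iota^t$.

\begin{assumption}[One-sided accuracy]\label{ass:est}
For every $(\alpha,L')$-smooth $g:\cX\to[0,1]$ and every stream for $g$, with $H=(L'/\eta)^{D/\alpha}$,
\begin{align}
\E\sum\nolimits_t\iota^t\big(\hat g^t(x^t)-g(x^t)\big)_+&\le C\big(\eta\,\E\nu+H\ell/\eta\big),\label{eq:E1}\\
\E\sum\nolimits_t\iota^t\big(g(x^t)-\hat g^t(x^t)\big)_+^2&\le CHe^{-\ell},\label{eq:E2}\\
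\E\big(g(x)-\hat g^t(x)\big)_+&\le C\eta\quad\text{for all fixed $x$ and $t$.}\label{eq:E3}
\end{align}
\end{assumption}

Thus raising $\ell$ increases the overestimation bound linearly and reduces the squared underestimation bound exponentially.

\subsubsection{Rental decision}
Let $\hat G^t$ be the vector of estimated loads. For a distribution $\pi$ on $\cF^t$, put
\[
p_i(\pi)=\Pr\nolimits_{\f\sim\pi}\{i\in\cS(\f)\},\qquad
\vartheta_i(\pi)=\frac{\gamma_i}{p_i(\pi)+\gamma_i\epsilon_i}.
\]
We call $\pi$ \emph{balanced} if
\begin{equation}\label{eq:bal}
V^t(\f;\hat G^t)+\sum_{i\in\cS(\f)}\vartheta_i(\pi)\le \E_{\f'\sim\pi}V^t(\f';\hat G^t)+2\Gamma
\qquad\text{for all }\f\in\cF^t .
\end{equation}
Section \ref{sec:ext} shows that a balanced distribution always exists and can be found efficiently. Algorithm \ref{alg:main} puts the three parts together.

\begin{algorithm}[htb]
\caption{Sliced Optimistic Edge Resource Rental (SOERR)}\label{alg:main}
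\begin{algorithmic}[1]
\State \textbf{Input}: $T,m,\alpha,L,\Lambda$. Compute the parameters \eqref{eq:eps} and \eqref{eq:par}.
\State For each slice $i$, start a copy of $\Theta(2L/r_i,\ \epsilon_i/r_i,\ \ell_i)$, with outputs $\hat g_i^t$.
\For{$t=1,\dots,T$}
\State Read the side information, and set $\hat G_i^t=r_i\,\hat g_i^t(x_n^t)$ for each slice $i=(n,I)$.
\State Find a balanced distribution $\pi^t$ and rent $\f^t\sim\pi^t$.
\State For each $i=(n,I)\in\cS(\f^t)$, give estimator $i$ the context $x_n^t$ and the load divided by $r_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{assumption}[H\"older condition]\label{ass:holder}
There are $\alpha>0$ and $L\ge1$ such that $\mu_n(\cdot,c)$ is $(\alpha,L\lambda^{\max})$-smooth for every site $n$ and every offered capacity $c\in\cC_n$.
\end{assumption}

The analysis in \cite{chenxu} treats utility as linear in demand, which is valid when rented capacities never bind. In that case, Assumption \ref{ass:holder} follows from their H\"older condition on the mean demand. Remarks \ref{rem:fluid} and \ref{rem:need} discuss what a condition on the means alone gives when capacities do bind.

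Under Assumption \ref{ass:holder}, the normalized loads of slice $i$ form a stream for an $(\alpha,2L/r_i)$-smooth function. Here $\mathcal G^t$ contains everything up to the choice of $\f^t$, and $\iota^t=\boldsymbol1\{i\in\cS(\f^t)\}$. At depth $j$ we have $H=H_j=(2L/\epsilon_j)^{D/\alpha}$. Since $1/\beta=2+D/\alpha$ and $\epsilon_j^{1/\beta}=2^{-j}L^{D/\alpha}N\Lambda/(mT)$,
\begin{equation}\label{eq:key}
N2^j\cdot\frac{r_j^2H_j}{\epsilon_j}=\frac{2^{1/\beta}}{\Lambda}\,mT\epsilon_j .
\end{equation}
The number of slices doubles with each depth, but their squared range falls by a factor of four. Deeper slices can therefore be learned to better accuracy, and the errors form a convergent series. This is why the size of the menu does not matter.

Write $p_i^t=p_i(\pi^t)$, $\vartheta_i^t=\vartheta_i(\pi^t)$ and $\chi_i^t=(G_i^t-\hat G_i^t)_+$. Lemma \ref{lem:slice} and \eqref{eq:bal} give
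\begin{align*}
\bar U^t(\f^{*,t})&\le m\epsilon+V^t(\f^{*,t};\hat G^t)+\sum_{i\in\cS(\f^{*,t})}\chi_i^t\\
&\le m\epsilon+2\Gamma+\E_{\f\sim\pi^t}V^t(\f;\hat G^t)+\sum_{i\in\cS(\f^{*,t})}(\chi_i^t-\vartheta_i^t),\\
\E_{\f\sim\pi^t}V^t(\f;\hat G^t)&\le\E_{\f\sim\pi^t}\bar U^t(\f)+\sum_ip_i^t(\hat G_i^t-G_i^t)_+ .
\end{align*}
Summing over the slots, we obtain
\begin{equation}\label{eq:dec}
\E[R(T)]\le T(m\epsilon+2\Gamma)+\E[R_{\rm over}]+\E[R_{\rm under}],
\end{equation}
where
\[
R_{\rm over}=\sum_t\sum_ip_i^t(\hat G_i^t-G_i^t)_+,\qquad
R_{\rm under}=\sum_t\sum_{i\in\cS(\f^{*,t})}(\chi_i^t-\vartheta_i^t).
\]

\begin{lemma}[Bound on overestimation]\label{lem:over}
Under Assumptions \ref{ass:est} and \ref{ass:holder}, $\E[R_{\rm over}]\le CmT\epsilon$.
\end{lemma}
\begin{proof}
Estimator $i$ receives a sample in slot $t$ with conditional probability $p_i^t$. The estimators of one depth receive at most $mT$ samples in total. By \eqref{eq:E1} and \eqref{eq:key},
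\[
\E[R_{\rm over}]\le C\sum_{j=1}^J\Big(mT\epsilon_j+N2^j\frac{r_j^2H_j\ell_j}{\epsilon_j}\Big)
\le CmT\sum_{j=1}^J(1+j)\epsilon_j\le CmT\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}[Bound on underestimation]\label{lem:under}
Under Assumptions \ref{ass:est} and \ref{ass:holder}, $\E[R_{\rm under}]\le CmT\epsilon$.
\end{lemma}
\begin{proof}
With oblivious side information, $x_n^t$ and $\f^{*,t}$ are deterministic. Then \eqref{eq:E3} gives $\E\chi_i^t\le C\epsilon_i$, so $\E[R_{\rm under}]\le CT\Gamma$.

With reactive side information, we use $\chi-\vartheta\le\chi^2/(4\vartheta)$ and $\chi_i^t\le1$ to get
\[
\chi_i^t-\vartheta_i^t\le\frac{p_i^t(\chi_i^t)^2}{4\gamma_i}+\frac{\epsilon_i}{4}.
\]
Sum the second term over $\cS(\f^{*,t})$, and bound the sum of the first by its sum over all slices. By \eqref{eq:E2},
\[
\E[R_{\rm under}]\le \frac{T\Gamma}{4}+C\sum_{j=1}^JN2^j\,\frac{r_j^2H_je^{-\ell_j}}{\gamma_j}.
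\]
Now $e^{-\ell_j}=(m/(eN))^j\le m/(N2^j)=\gamma_j/\epsilon_j$. By \eqref{eq:key}, the last sum is at most $CT\Gamma$.
\end{proof}

Inserting the two lemmas into \eqref{eq:dec} and restoring the units gives a bound for any suitable estimator.

\begin{theorem}\label{thm:general}
Under Assumptions \ref{ass:est} and \ref{ass:holder}, SOERR satisfies $\E[R(T)]\le C\lambda^{\max}d^{\max}mT\epsilon$, with $\epsilon$ as in \eqref{eq:eps}.
\end{theorem}

\subsection{An Estimator for Every Smoothness Level}\label{sec:tree}
Let $\phi(x)\in\mathbb R^q$ list the monomials of degree less than $\alpha$, and let $\Pi$ be their span. For a cube $v$, write $\|P\|_v=\sup_v|P|$. The next lemma, a weak form of the Remez inequality, fixes the branching factor of the estimator.

\begin{lemma}\label{lem:norming}
There are an even integer $b\ge2$ and $c_0\in(0,1]$, depending only on $\alpha$ and $D$, with the following property. If a cube $v$ is cut into $b^D$ equal subcubes and $P\in\Pi$, then more than half of the subcubes satisfy $|P|\ge c_0\|P\|_v$ at all of their points.
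\end{lemma}
\begin{proof}
By rescaling, assume $v=[0,1]^D$ and $\|P\|_v=1$. These polynomials form a compact set, so they have a common Lipschitz constant. There is $c_0\in(0,1]$ such that $\{|P|<2c_0\}$ has volume less than $1/2$ for all of them. Otherwise, a uniform limit would be a nonzero polynomial that vanishes on a set of volume at least $1/2$. Choose an even $b$ so large that each $P$ varies by at most $c_0$ on each subcube. More than half of the subcubes meet $\{|P|\ge2c_0\}$, and these have the required property.
\end{proof}

Define the constants
\[
\rho=\frac1{2b^D},\qquad C_1=\frac{2b^{2\alpha}}{(\rho c_0)^2},\qquad C_2=q\ln(2b^DC_1),\qquad \kappa=C_2+8b^D .
\]
The \emph{tree estimator} $\Theta(L',\eta,\ell)$ is built as follows.

\subsubsection{Partition}
Let $\cP_0$ partition $\cX$ into $\lceil\sqrt D\,L'^{1/\alpha}\rceil^D$ equal cubes, called roots. Obtain $\cP_{s+1}$ by cutting each cube of $\cP_s$ into $b^D$ equal children. Let $s(v)$ be the level of cube $v$, and put
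\[
z_s=b^{-s\alpha},\qquad K_s=\lceil\ell/z_s^2\rceil,\qquad s_0=\min\{s\ge0:z_s\le\eta\}.
\]
Then $L'\operatorname{diam}(v)^\alpha\le z_{s(v)}$. At first only the roots are \emph{open}. Each sample is \emph{stored} at the deepest open cube that contains its context. A child of $v$ opens as soon as $K_{s(v)}$ of the samples stored at $v$ lie in that child. Hence $v$ stores at most $b^DK_{s(v)}$ samples.

\subsubsection{Inheritance}
An open cube $v$ keeps
\[
A_v=A_v^0+\sum\phi(x^t)\phi(x^t)^\top,\qquad \psi_v=\psi_v^0+\sum Z^t\phi(x^t),
\]
where the sums run over the samples stored at $v$ so far. It also has a \emph{lag} $k_v\ge1$. For a root, $A_v^0$ is $\ell$ times the average of $\phi\phi^\top$ over $v$, $\psi_v^0=0$ and $k_v=1$. When a child $v$ of $u$ opens, it uses the current values at $u$, including the latest sample, to set
\[
A_v^0=\rho^2A_u,\qquad \psi_v^0=\rho^2\psi_u,\qquad
k_v=\begin{cases}k_u+1&\text{if $v$ is early},\\ (k_u+1)/2&\text{if $v$ is late}.\end{cases}
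\]
A child is \emph{early} if it is among the first $b^D/2$ children of $u$ to open, and \emph{late} otherwise.

\subsubsection{Prediction}
Let $v$ be the deepest open cube containing $x$, and let $\omega_v=\kappa(\ell+k_v+|s(v)-s_0|)$. With $\|a\|_A^2=a^\top Aa$, the output $\hat g^t(x)$ is the projection onto $[0,1]$ of
\begin{equation}\label{eq:index}
\phi(x)^\top A_v^{-1}\psi_v+5\sqrt{\omega_v}\,\|\phi(x)\|_{A_v^{-1}} .
\end{equation}

The lag measures how badly conditioned a cube can be when it opens. By Lemma \ref{lem:norming}, a late child inherits a well-conditioned matrix wherever the samples fell. At most half of the children are early, so the lags are bounded on average. This average replaces the $\log T$ of the usual analysis.

\begin{theorem}[Regret upper bound]\label{thm:upper}
The tree estimator satisfies Assumption \ref{ass:est} for every $\alpha>0$. Consequently, under Assumption \ref{ass:holder}, SOERR with this estimator satisfies
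\[
\E[R(T)]\le C\,\lambda^{\max}d^{\max}\min\Big\{mT,\ L^{\frac{D}{2\alpha+D}}(N\Lambda)^{\frac{\alpha}{2\alpha+D}}(mT)^{\frac{\alpha+D}{2\alpha+D}}\Big\}.
\]
Here $\Lambda=1$ for oblivious and $\Lambda=\ln(eN/m)$ for reactive side information, and $C$ depends only on $\alpha$ and $D$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

For example, take $\alpha=1$ and $D=2$, as in the experiments of \cite{chenxu}, with $m=B/w^{\min}$. Then \eqref{eq:old} has order $NmT^{4/5}\log T$, while Theorem \ref{thm:upper} gives $(N\Lambda)^{1/4}(mT)^{3/4}$.

\subsection{Optimality}
\begin{theorem}[Regret lower bound]\label{thm:lower}
Let $N\ge2$, $1\le m\le N$, $T\ge1$, $L\ge1$ and $\alpha>0$. Fix either kind of side information, with its value of $\Lambda$. For every policy there is an instance of that kind which satisfies Assumption \ref{ass:holder}, allows at most $m$ sites to be rented, and has
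\[
\E[R(T)]\ge C^{-1}\lambda^{\max}d^{\max}\min\Big\{mT,\ L^{\frac{D}{2\alpha+D}}(N\Lambda)^{\frac{\alpha}{2\alpha+D}}(mT)^{\frac{\alpha+D}{2\alpha+D}}\Big\}.
\]
The instance has one nonempty contract per site, equal prices, constant delay reductions, and conditionally independent demands that never exceed the capacity. In the reactive case, its contexts depend only on the time and on the ASP's past decisions.
\end{theorem}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} determine the minimax regret of ERR up to a constant factor.

\begin{remark}[Utility at the mean demand]\label{rem:fluid}
The proofs in \cite{chenxu} work with $U^t(\f;\boldsymbol\mu^t)$, where $\boldsymbol\mu^t$ is the vector of mean demands. Suppose that regret is defined through this quantity, that demands lie in $[0,1]$ and are fully observed at rented sites, and that only the means are smooth. Then the same minimax rates hold, even if capacities bind. For the upper bound, give each site a single slice of depth $1$ with load $\lambda_n^t$, and put $V^t(\f;G)=U^t(\f;G)$. Lemma \ref{lem:slice} still holds and $V^t$ is still a sum over sites, so the proofs are unchanged. On the instances of Theorem \ref{thm:lower}, the two notions of regret coincide.
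\end{remark}

\begin{remark}[Smooth means do not suffice for the true utility]\label{rem:need}
Take two sites, unit delay reductions, and a budget for one contract of capacity $1/2$. Let the contexts never repeat. In each slot, a fair coin selects one site to have deterministic demand $1/4+\zeta$, and the other has Bernoulli demand with mean $1/4$. For small enough $\zeta>0$, the means extend to smooth functions whatever the coins show. Both Oracles rent the deterministic site and earn $1/4+\zeta$, while the other site earns $1/8$. Every policy misses the deterministic site with probability at least $1/2$, so its regret is at least $T/16$ for some outcome of the coins. A condition beyond the means, such as Assumption \ref{ass:holder}, is therefore needed when capacities bind.
\end{remark}

\subsection{Complexity and Scalability}
Since $L\ge1$ and $N\Lambda\ge m$, we have $1/\epsilon\le\sqrt T$. Hence there are at most $N2^{J+1}\le4N\sqrt T$ slices, whatever the menus are. A cube of level $s+1$ opens only if $K_s\le T$, so each tree has depth $O(\log T)$. Cubes are created when first used. A prediction or update follows one path in the tree and works with one $q\times q$ matrix. If $T$ is unknown, restarting on horizons $1,2,4,\dots$ preserves Theorem \ref{thm:upper}, because the bounds for the successive runs grow geometrically.

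\section{Extension: Polynomial-Time Solution of the Subproblems}\label{sec:ext}
It remains to find a balanced distribution in each slot. Maximizing utility exactly is an NP-hard knapsack problem, but \eqref{eq:bal} leaves an additive slack of order $\Gamma$, and this slack is already counted in the regret. We drop the index $t$ and write $V(\f)=V^t(\f;\hat G^t)$. Put
\[
W_\pi(\f)=V(\f)+\sum_{i\in\cS(\f)}\vartheta_i(\pi),\qquad Q=\Gamma+\sum_i\frac1{\gamma_i\epsilon_i^2}.
\]
Start with $\pi$ concentrated on the empty decision, and repeat the following steps.
\begin{enumerate}
\item Find $\hat\f\in\cF$ with $W_\pi(\hat\f)\ge\max_{\f\in\cF}W_\pi(\f)-\Gamma/2$.
\item If $W_\pi(\hat\f)\le\E_\pi W_\pi+\Gamma/2$, return $\pi$.
\item Otherwise, replace $\pi$ by $(1-y)\pi+y\delta_{\hat\f}$, where $y=\Gamma/(2Q)$ and $\delta_{\hat\f}$ is the point mass at $\hat\f$.
\end{enumerate}

\begin{theorem}[Running time]\label{thm:time}
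This procedure returns a balanced distribution. It can be carried out with a number of arithmetic operations polynomial in $N$, $T$ and $\sum_n|F_n|$. Hence, for fixed $\alpha$ and $D$, SOERR attains the bound of Theorem \ref{thm:upper} in polynomial time.
\end{theorem}
\begin{proof}
See Appendix \ref{app:time}.
\end{proof}

\section{Conclusion}\label{sec:concl}
We determined the minimax regret of edge resource rental at every smoothness level, for oblivious and for reactive contexts, and attained it in polynomial time. Censored demand and large menus do not change its order. Reactive contexts replace $N$ by $N\ln(eN/m)$. The results are worst-case guarantees. Their constants have not been optimized, and we have not tested SOERR on demand traces. The algorithm also needs the smoothness parameters, as COERR needs $\alpha$. A natural next question is the optimal regret for each individual price menu and context distribution, where cheap contracts might make exploration less costly than in the worst case.

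\begin{thebibliography}{99}
\bibitem{chenxu} L.~Chen and J.~Xu, ``Budget-constrained edge service provisioning with demand estimation via bandit learning,'' arXiv:1903.09080, 2019.
\bibitem{chenxulu} L.~Chen, J.~Xu, and Z.~Lu, ``Contextual combinatorial multi-armed bandits with volatile arms and submodular reward,'' in \emph{NeurIPS}, 2018.
\bibitem{nika} A.~Nika, S.~Elahi, and C.~Tekin, ``Contextual combinatorial volatile multi-armed bandit with adaptive discretization,'' in \emph{AISTATS}, 2020, pp.~1486--1496.
\bibitem{kveton} B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret bounds for stochastic combinatorial semi-bandits,'' in \emph{AISTATS}, 2015.
\bibitem{qin} H.~Qin and C.~Zhang, ``Optimal and efficient contextual combinatorial semi-bandits with general function approximation,'' arXiv:2607.13686, 2026.
\bibitem{moss} J.-Y.~Audibert and S.~Bubeck, ``Minimax policies for adversarial and stochastic bandits,'' in \emph{COLT}, 2009.
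\bibitem{cmoss} Z.~Ye, R.~Wang, X.~Liu, and S.~Li, ``Near-optimal regret for efficient stochastic combinatorial semi-bandits,'' arXiv:2508.06247, 2025.
\bibitem{perchet} V.~Perchet and P.~Rigollet, ``The multi-armed bandit problem with covariates,'' \emph{Annals of Statistics}, vol.~41, no.~2, 2013.
\bibitem{hu} Y.~Hu, N.~Kallus, and X.~Mao, ``Smooth contextual bandits: Bridging the parametric and non-differentiable regret regimes,'' arXiv:1909.02553, 2019.
\bibitem{slivkins} A.~Slivkins, ``Contextual bandits with similarity information,'' \emph{Journal of Machine Learning Research}, vol.~15, 2014.
\bibitem{squarecb} D.~Foster and A.~Rakhlin, ``Beyond UCB: Optimal and efficient contextual bandits with regression oracles,'' in \emph{ICML}, 2020.
\bibitem{liu} Y.~Liu, Y.~Wang, and A.~Singh, ``Smooth bandit optimization: Generalization to H\"older space,'' arXiv:2012.06076, 2020.
\bibitem{li} Y.~Li, Y.~Wang, and Y.~Zhou, ``Nearly minimax-optimal regret for linearly parameterized bandits,'' in \emph{COLT}, 2019.
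\bibitem{foster} D.~Foster, C.~Gentile, M.~Mohri, and J.~Zimmert, ``Adapting to misspecification in contextual bandits,'' in \emph{NeurIPS}, 2020.
\bibitem{lugosi} G.~Lugosi, M.~G.~Markakis, and G.~Neu, ``On the hardness of inventory management with censored demand data,'' arXiv:1710.05739, 2017.
\bibitem{han} Z.~Han, J.~Liang, R.~Lin, Z.~Ding, and J.~Zhang, ``Nonparametric contextual pricing and inventory learning under censored demand,'' arXiv:2608.30944, 2026.
\bibitem{chaining} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz, ``Algorithmic chaining and the role of partial feedback in online nonparametric learning,'' in \emph{COLT}, 2017.
\bibitem{jin} T.~Jin, ``Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets,'' arXiv:2609.15170, 2026.
\bibitem{bacch} F.~Bacchiocchi, T.~Cesari, and R.~Colomboni, ``An efficient minimax-optimal algorithm for adversarial $m$-set bandits,'' arXiv:2608.12231, 2026.
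\bibitem{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.
\bibitem{lawler} E.~L.~Lawler, ``Fast approximation algorithms for knapsack problems,'' \emph{Mathematics of Operations Research}, vol.~4, no.~4, 1979.
\end{thebibliography}

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
By Theorem \ref{thm:general}, it suffices to prove \eqref{eq:E1}--\eqref{eq:E3}. The definitions give
\begin{equation}\label{eq:basic}
K_s\le\frac{2\ell}{z_s^2},\qquad K_{s+1}\le2b^{2\alpha}K_s,\qquad b^{-\alpha}\eta<z_{s_0}\le\eta,\qquad |\cP_{s_0}|\le CH .
\end{equation}
They also give $\rho\le1/4$, $e^\kappa\ge2b^DC_1$ and $\sqrt\kappa\ge2+\sqrt{2b^D}$.

Let $\cO_s$ be the set of level-$s$ cubes that ever open. Sums over cubes run over those that open. For $P=\theta^\top\phi$, write $A[P]=\theta^\top A\theta$. If $v$ is the deepest open cube containing $x$ at the start of slot $t$, put $\sigma^t(x)=\|\phi(x)\|_{A_v^{-1}}$ and $\bar\sigma^t(x)=\min\{1,\sigma^t(x)\}$. We abbreviate $\bar\sigma_t=\bar\sigma^t(x^t)$, and write $t\to v$ if slot $t$ supplies a sample that is stored at $v$.

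The first lemma is deterministic.

\begin{lemma}\label{lem:design}
For every sequence of samples, every level $s$ and every $v\in\cO_s$:
\begin{enumerate}
\item[(a)] $A_v^0[P]\ge C_1^{-k_v}K_s\|P\|_v^2$ for all $P\in\Pi$;
\item[(b)] $\ln(\det A_v/\det A_v^0)\le C_2k_v$ at all times, and $\sum_{t\to v}\bar\sigma_t^2\le2C_2k_v$;
\item[(c)] $\sum_{u\in\cO_s}(4/3)^{k_u}\le3|\cP_s|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $s$. For a root, Lemma \ref{lem:norming} gives $A_v^0[P]\ge\ell c_0^2\|P\|_v^2/2\ge K_0c_0^2\|P\|_v^2/4$, and $C_1\ge4/c_0^2$. Now let $v$ have parent $u$. If $v$ is early, then
\[
A_v^0[P]\ge\rho^2A_u^0[P]\ge\rho^2C_1^{-k_u}K_{s-1}\|P\|_u^2\ge C_1^{-k_u-1}K_s\|P\|_v^2 .
\]
If $v$ is late, at least half of the children of $u$ opened before it, and each of them contains $K_{s-1}$ samples stored at $u$. By Lemma \ref{lem:norming}, $|P|\ge c_0\|P\|_u$ throughout one of these children. Hence
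\[
A_v^0[P]\ge\rho^2c_0^2K_{s-1}\|P\|_u^2\ge C_1^{-1}K_s\|P\|_v^2 ,
\]
which suffices because $k_v\ge1$.

(b) The samples stored at $v$ add at most $b^DK_s\|P\|_v^2$ to $A_v^0[P]$. By (a), $A_v\preceq(1+b^DC_1^{k_v})A_v^0$, which gives the first claim. A sample stored in slot $t$ multiplies $\det A_v$ by $1+\sigma^t(x^t)^2$. The second claim follows from $\min\{1,y\}\le2\ln(1+y)$ for $y\ge0$.

(c) The claim holds for $s=0$. Let $u\in\cO_s$ and $y=(4/3)^{k_u}$. An early child of $u$ contributes $4y/3$, and a late child contributes $\sqrt{4y/3}\le y/3+1$. There are at most $b^D/2$ children of each kind, so together they contribute at most $b^D(5y/6+1/2)$. By induction, the sum at level $s+1$ is at most $b^D(\frac56\cdot3+\frac12)|\cP_s|=3|\cP_{s+1}|$.
\end{proof}

Next we control the noise. Let $M_v$ be the running sum of $(Z^t-g(x^t))\phi(x^t)$ over $t\to v$. Define
\[
X_v=\sup\big(\|M_v\|_{A_v^{-1}}-\sqrt{\omega_v}\big)_+,\qquad
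Y_v=\sum_{u\supseteq v}\rho^{\,s(v)-s(u)}X_u .
\]
The supremum is over time, and the sum is over $v$ and its ancestors.

We use the self-normalized inequality \cite[Theorem 1]{abbasi} in the following form. Let the vectors $\phi_t$ be predictable, and let the noises $\xi_t$ be conditionally centered and $\frac12$-sub-Gaussian. Let $A^0$ be positive definite, and let $A=A^0+\sum\phi_t\phi_t^\top$ and $M=\sum\xi_t\phi_t$ be the running sums. Then, with probability at least $1-e^{-a}$, at all times
\[
\|M\|_{A^{-1}}^2\le\tfrac14\ln(\det A/\det A^0)+\tfrac a2 .
\]
Our noise is $\frac12$-sub-Gaussian by Hoeffding's lemma, and the event $t\to v$ is $\mathcal G^t$-measurable. We apply the inequality conditionally on the history $\mathcal H_v$ up to the opening of $v$, which determines $A_v^0$, $k_v$ and $\omega_v$. By Lemma \ref{lem:design}(b), the determinant term is at most $\omega_v/2$. Taking $a=\omega_v+2y^2$ gives $\Pr\{X_v>y\mid\mathcal H_v\}\le e^{-\omega_v-2y^2}$ for $y\ge0$. Integrating over $y$, we find that on the event that $v$ opens,
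\begin{equation}\label{eq:noise}
\E[X_v\mid\mathcal H_v]\le e^{-\omega_v},\qquad \E[X_v^2\mid\mathcal H_v]\le e^{-\omega_v}.
\end{equation}

\begin{lemma}\label{lem:error}
If $v$ is the deepest open cube containing $x$ at the start of slot $t$, then
\[
\big(g(x)-\hat g^t(x)\big)_+\le\bar\sigma^t(x)\,Y_v,\qquad
\big(\hat g^t(x)-g(x)\big)_+\le\bar\sigma^t(x)\big(9\sqrt{\omega_v}+Y_v\big).
\]
\end{lemma}
\begin{proof}
Let $P_x=\theta^\top\phi$ be the polynomial of Definition \ref{def:smooth}, so that $P_x(x)=g(x)$. For $u\supseteq v$, let $E_u$ be the supremum over time of $\|\psi_u-A_u\theta\|_{A_u^{-1}}$. At any time,
\[
\psi_u-A_u\theta=(\psi_u^0-A_u^0\theta)+\sum_{t'\to u}\big(g(x^{t'})-P_x(x^{t'})\big)\phi(x^{t'})+M_u .
\]
We bound the three terms in the norm $\|\cdot\|_{A_u^{-1}}$.

The first term is at most its norm under $(A_u^0)^{-1}$. If $u$ has parent $u'$, this is at most $\rho E_{u'}$. If $u$ is a root, it equals $A_u^0[P_x]^{1/2}\le2\sqrt\ell$, because $|P_x|\le1+z_0=2$ on $u$.

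For the second term, recall that $\|\sum_ka_k\phi_k\|_{A^{-1}}^2\le\sum_ka_k^2$ whenever $A\succeq\sum_k\phi_k\phi_k^\top$. There are at most $b^DK_{s(u)}$ coefficients. Each is at most $z_{s(u)}$ in absolute value, since $x$ and $x^{t'}$ both lie in $u$. So this term is at most $\sqrt{2b^D\ell}$.

The third term is at most $\sqrt{\omega_u}+X_u$.

Since $(2+\sqrt{2b^D})\sqrt\ell\le\sqrt{\omega_u}$, we obtain $E_u\le\rho E_{u'}+2\sqrt{\omega_u}+X_u$, where the first summand is absent for a root. The definition of the lag gives $k_{u'}\le2k_u-1$, and hence $\omega_{u'}\le2\omega_u$. Unrolling the recursion yields
\[
E_v\le2\sqrt{\omega_v}\sum_{d\ge0}(\sqrt2\rho)^d+Y_v\le4\sqrt{\omega_v}+Y_v .
\]
Write $\sigma=\sigma^t(x)$. By Cauchy--Schwarz, $|\phi(x)^\top A_v^{-1}\psi_v-g(x)|\le\sigma(4\sqrt{\omega_v}+Y_v)$. Using \eqref{eq:index}, $\omega_v\ge1$ and $g(x)\in[0,1]$, we get
\[
(g(x)-\hat g^t(x))_+\le\min\{1,\sigma(Y_v-1)_+\},\qquad
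(\hat g^t(x)-g(x))_+\le\min\{1,\sigma(9\sqrt{\omega_v}+Y_v)\}.
\]
The first bound is zero unless $Y_v>1$. Both claims now follow from $\min\{1,\sigma a\}\le a\min\{1,\sigma\}$ for $a\ge1$.
\end{proof}

\emph{Proof of \eqref{eq:E2}.}
Put $\Xi=\sum_v\sum_{t\to v}\bar\sigma_t^2Y_v^2$. By Lemma \ref{lem:error}, the left side of \eqref{eq:E2} is at most $\E\Xi$. By Cauchy--Schwarz, $Y_v^2\le2\sum_{u\supseteq v}\rho^{s(v)-s(u)}X_u^2$. A cube $u$ has $b^{dD}$ descendants $d$ levels below it, and those that open have lag at most $k_u+d\le(1+d)k_u$. With Lemma \ref{lem:design}(b), this gives
\[
\Xi\le2C_2\sum_vk_vY_v^2\le4C_2\sum_uk_uX_u^2\sum_{d\ge0}(1+d)(\rho b^D)^d=16C_2\sum_uk_uX_u^2 .
\]
Now apply \eqref{eq:noise}, together with $ke^{-\kappa k}\le1$ and $e^\kappa\ge2b^D$:
\begin{equation}\label{eq:Xi}
\E\Xi\le16C_2\,e^{-\ell}\sum_{s\ge0}|\cP_s|e^{-\kappa|s-s_0|}\le48C_2\,e^{-\ell}|\cP_{s_0}|\le CHe^{-\ell}.
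\end{equation}

\emph{Proof of \eqref{eq:E1}.}
We have $\bar\sigma_tY_v\le\eta+\bar\sigma_t^2Y_v^2/\eta$. By Lemma \ref{lem:error}, the sum in \eqref{eq:E1} is therefore at most
\[
\eta\nu+\frac{\Xi}{\eta}+9\sum_v\sqrt{\omega_v}\sum_{t\to v}\bar\sigma_t .
\]
The middle term is bounded in expectation by \eqref{eq:Xi}. We bound the last term for every sequence of samples. Put $d_s=|s-s_0|$. For $v\in\cO_s$ we have $\omega_v\le3\kappa\ell k_v(1+d_s)$. Cauchy--Schwarz, Lemma \ref{lem:design}(b) and \eqref{eq:basic} give
\begin{equation}\label{eq:node}
\sqrt{\omega_v}\sum_{t\to v}\bar\sigma_t\le\sqrt{\omega_v\cdot b^DK_s\cdot2C_2k_v}\le C\sqrt{1+d_s}\;\frac{\ell}{z_s}\,k_v .
\end{equation}
For all real $k$ and $y$ we have $k\le y+2(4/3)^{k-y}$. Take $y=C_3(s-s_0)_+$, where $(4/3)^{C_3}=b^{2(D+\alpha)}$. Lemma \ref{lem:design}(c) then gives
\[
\sum_{v\in\cO_s}k_v\le C_3(s-s_0)_+|\cO_s|+6|\cP_s|\,b^{-2(D+\alpha)(s-s_0)_+}.
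\]
For $s>s_0$, each cube in $\cO_s$ was opened by its own set of $K_{s-1}$ samples, so $|\cO_s|\le\nu/K_{s-1}\le b^{2\alpha}\nu z_s^2/\ell$. Also $z_s=z_{s_0}b^{-\alpha(s-s_0)}$ and $|\cP_s|=|\cP_{s_0}|b^{D(s-s_0)}$. Using \eqref{eq:basic}, we obtain for every $s$
\[
\frac{\ell}{z_s}\sum_{v\in\cO_s}k_v\le C\,d_s\,b^{-\alpha d_s}\,\eta\nu+C\,b^{-(D+\alpha)d_s}\,\frac{H\ell}{\eta}.
\]
Multiply by $\sqrt{1+d_s}$ and sum over $s$. This bounds the sum of \eqref{eq:node} over all cubes by $C(\eta\nu+H\ell/\eta)$, and \eqref{eq:E1} follows.

\emph{Proof of \eqref{eq:E3}.}
Fix $x$ and $t$, and let $v$ be the deepest open cube containing $x$. For $u\supseteq v$ we have $A_v\succeq\rho^{2(s(v)-s(u))}A_u^0$. By Lemma \ref{lem:design}(a) and $K_s\ge z_s^{-2}$,
\[
\rho^{s(v)-s(u)}\sigma^t(x)\le\|\phi(x)\|_{(A_u^0)^{-1}}=\sup_{P\in\Pi\setminus\{0\}}\frac{|P(x)|}{A_u^0[P]^{1/2}}\le C_1^{k_u/2}z_{s(u)} .
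\]
Lemma \ref{lem:error} now gives $(g(x)-\hat g^t(x))_+\le\sum_{u\ni x}C_1^{k_u/2}z_{s(u)}X_u$. Each level has exactly one cube containing $x$, and this cube is deterministic. By \eqref{eq:noise} and $e^\kappa\ge C_1\ge2b^\alpha$,
\[
\E\big(g(x)-\hat g^t(x)\big)_+\le\sum_{s\ge0}z_se^{-\kappa|s-s_0|}\le3z_{s_0}\le3\eta .
\]
This proves Theorem \ref{thm:upper}. \hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We must prove a lower bound of order $mT\epsilon$. If $m>N/2$, replace $m$ by $\lfloor N/2\rfloor\ge m/3$, which lowers $mT\epsilon$ by at most a factor of $3$. So assume $m\le N/2$. Each site offers one contract with price, capacity and delay reduction all equal to $1$, and $B=m$. Demands are Bernoulli and independent given the contexts.

We first study a single \emph{epoch} of $\tau$ slots. Site $n$ has mean demand $1/2+\zeta\theta_n$, where the $\theta_n$ are independent Bernoulli variables with mean $p$. A site with $\theta_n=1$ is \emph{good}. The policy may use any randomness independent of $\theta$. There are two versions of the epoch.
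\begin{itemize}
\item In the \emph{oblivious epoch}, $p=m/N$ and the means stay fixed.
\item In the \emph{reactive epoch}, $p=1/20$. A site \emph{retires} once it has been rented $K=\lceil4m\tau/N\rceil$ times, and its mean is $1/2$ from then on.
\end{itemize}

\begin{lemma}\label{lem:epoch}
Let $0<\zeta\le1/4$ and $\zeta^2\le N\Lambda/(200m\tau)$. In the reactive case, assume also that $\tau\ge N/m\ge2200^2$. Then every policy has expected regret at least $0.03\,\zeta m\tau$ in the epoch.
\end{lemma}
\begin{proof}
We use the following fact. If $W$ is a sum of independent Bernoulli variables and $\E W\ge m$, then
\begin{equation}\label{eq:bern}
\E\min\{m,W\}\ge m\big(1-\E(1-1/m)^W\big)\ge m(1-e^{-1})\ge0.63\,m .
\end{equation}
We measure expected utilities by their excess over $m\tau/2$.

\emph{Oblivious epoch.} By \eqref{eq:bern}, the Oracle's excess is at least $0.63\zeta m\tau$. Let $T_n$ count the rentals of site $n$, so that $\sum_nT_n\le m\tau$. Let $\mathbb P$ be the law of the observed history, and let $\mathbb P_{n,a}$ be its law given $\theta_n=a$. The policy's excess is at most $\zeta p\sum_n\E_{n,1}T_n$.

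The divergence between Bernoulli laws with means $1/2$ and $1/2+\zeta$ is $-\frac12\ln(1-4\zeta^2)\le4\zeta^2$. Convexity and the chain rule, applied conditionally on the other coordinates of $\theta$, give
\[
\mathrm{KL}(\mathbb P\|\mathbb P_{n,1})\le(1-p)\,\mathrm{KL}(\mathbb P_{n,0}\|\mathbb P_{n,1})\le4\zeta^2(1-p)\,\E_{n,0}T_n\le4\zeta^2\,\E T_n .
\]
By Pinsker's inequality, $\E_{n,1}T_n\le\E T_n+\tau\zeta\sqrt{2\E T_n}$. By Cauchy--Schwarz,
\[
p\sum_n\E_{n,1}T_n\le pm\tau+p\tau\zeta\sqrt{2Nm\tau}\le(0.5+0.1)\,m\tau .
\]
The regret is therefore at least $0.03\zeta m\tau$.

\emph{Reactive epoch.} Here $K\le5m\tau/N$. The policy gains $\zeta$ at most $K$ times from each good site, so its excess is at most $\zeta pNK\le\zeta m\tau/4$. At most $m\tau/K\le N/4$ sites retire. Let $W$ be the number of good sites that have not retired by the end of the epoch. The Oracle's excess is at least $\zeta\tau\,\E\min\{m,W\}$.

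Draw in advance, for each site, the demands $\lambda_{(1)},\dots,\lambda_{(K)}$ of its first $K$ rentals. Call the site \emph{typical} if $\sum_{i\le k}(\lambda_{(i)}-1/2)\ge-2\sqrt K$ for all $k\le K$. By Hoeffding's maximal inequality, a site is atypical with probability at most $e^{-8}$. By Markov's inequality, with probability at least $1-4e^{-8}\ge0.99$, at most $N/4$ sites are atypical.

The likelihood of the observed history is a product of one factor for each $\theta_n$ and factors that do not involve $\theta$. Hence the $\theta_n$ are independent given the history. Let $\mathcal L_n$ be the likelihood ratio of $\theta_n=1$ to $\theta_n=0$. If $k\le K$ of the $K$ demands of a typical site were observed, then $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$ gives
\[
\ln\mathcal L_n\ge4\zeta\sum_{i\le k}(\lambda_{(i)}-\tfrac12)-4\zeta^2k\ge-8\zeta\sqrt K-4\zeta^2K\ge-4-8\zeta^2K\ge-4-\tfrac12\ln\frac Nm .
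\]
The last step uses $8\zeta^2K\le\Lambda/5$ and $\Lambda\le2\ln(N/m)$. The posterior probability that this site is good is thus at least $p\min\{1,\mathcal L_n\}\ge\sqrt{m/N}/1100$.

Consider the event that at least $N/2$ unretired sites have posterior probability at least $\sqrt{m/N}/1100$ of being good. This event is determined by the history and has probability at least $0.99$. On it, $W$ is conditionally a sum of independent Bernoulli variables with mean at least $\sqrt{Nm}/2200\ge m$. By \eqref{eq:bern}, the regret is at least $(0.99\cdot0.63-0.25)\zeta m\tau\ge0.03\zeta m\tau$.
\end{proof}

We now place many epochs in one smooth instance. In the reactive case we may assume $T\ge N/m\ge2200^2$. Indeed, if $T<N/m$ then $\epsilon=1$ for both values of $\Lambda$, and if $N/m<2200^2$ then $\Lambda$ is bounded. In either situation the oblivious bound suffices, since oblivious side information is also reactive. Put
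\[
\tau=\min\Big\{T,\Big\lceil\frac{N\Lambda}{m\epsilon^2}\Big\rceil\Big\},\qquad M=\lfloor T/\tau\rfloor,\qquad h=\big\lceil(L/\epsilon)^{1/\alpha}\big\rceil .
\]
Then $\tau\le2N\Lambda/(m\epsilon^2)$ and $M\tau\ge T/2$. In the reactive case, $\tau\ge N/m$. Since $\epsilon^{2+D/\alpha}\le L^{D/\alpha}N\Lambda/(mT)$ and $L\ge1\ge\epsilon$,
\[
M\le\max\Big\{1,\frac{mT\epsilon^2}{N\Lambda}\Big\}\le(L/\epsilon)^{D/\alpha}\le h^D .
\]
We can therefore choose $M$ distinct centers $x_1,\dots,x_M$ among the cubes of side $1/h$ that tile $\cX$.

Fix an infinitely differentiable $\varphi:\mathbb R^D\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)^D$. Let the $\theta_{n,k}$ be independent Bernoulli variables with mean $p$, and let the mean demand of site $n$ be
\[
\mu_n(x,1)=\frac12+\zeta\sum_{k=1}^M\theta_{n,k}\,\varphi\big(h(x-x_k)\big).
\]
A sum of translates of $\varphi$ with disjoint supports has all derivatives of order at most $\lceil\alpha\rceil$ bounded by a constant. At distance $r$, its Taylor polynomial of degree $\lceil\alpha\rceil-1$ has error $O(r^{\lceil\alpha\rceil})$ for $r\le1$ and $O(r^{\lceil\alpha\rceil-1})$ for $r\ge1$. Both are $O(r^\alpha)$. After rescaling, $\mu_n(\cdot,1)$ is $(\alpha,C_\varphi\zeta h^\alpha)$-smooth, where $C_\varphi$ depends only on $\alpha$ and $D$. Choose
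\[
\zeta=\epsilon\cdot\min\Big\{\frac1{20},\ \frac1{2^\alpha C_\varphi}\Big\}.
\]
Since $h^\alpha\le2^\alpha L/\epsilon$, Assumption \ref{ass:holder} holds. Also $\zeta^2\le\epsilon^2/400\le N\Lambda/(200m\tau)$.

Divide the first $M\tau$ slots into $M$ epochs. In epoch $k$, every site starts with context $x_k$. In the oblivious case it keeps that context. In the reactive case, once a site has been rented $K$ times in the epoch, its context moves to the origin, where the mean is $1/2$. In the remaining slots all contexts are at the origin, and the regret there is nonnegative.

The history before epoch $k$ is independent of $(\theta_{n,k})_n$, so Lemma \ref{lem:epoch} applies to every epoch. Averaged over $\theta$, the regret is at least $0.03\,\zeta m\tau M\ge0.015\,\zeta mT$. Some fixed $\theta$ attains at least this value, which proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{thm:time}}\label{app:time}
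\emph{Correctness.} We have $\E_\pi W_\pi=\E_\pi V+\sum_ip_i(\pi)\vartheta_i(\pi)\le\E_\pi V+\Gamma$. When the procedure stops, $\max_{\f}W_\pi(\f)\le\E_\pi W_\pi+\Gamma$. Together these give \eqref{eq:bal}.

\emph{Number of iterations.} Since $\sum_jr_j\le2$ and $\vartheta_i\le1/\epsilon_i$, we have $0\le W_\pi\le\overline W$ on $\cF$, where $\overline W=m(2+\sum_j1/\epsilon_j)$. Consider the concave function
\[
\Phi(\pi)=\E_\pi V+\sum_i\gamma_i\ln\big(p_i(\pi)+\gamma_i\epsilon_i\big).
\]
Along the segment from $\pi$ to any $\pi'$, its derivative at $\pi$ is $\E_{\pi'}W_\pi-\E_\pi W_\pi$, and its second derivative is at least $-Q$. By concavity, $\Phi(\pi')-\Phi(\pi)\le\overline W$ for all $\pi$ and $\pi'$. Each execution of Step 3 has $y\le1/2$ and raises $\Phi$ by at least $y\Gamma/2-Qy^2/2=\Gamma^2/(8Q)$. So Step 3 is executed at most $8Q\overline W/\Gamma^2$ times.

\emph{Cost of Step 1.} The function $W_\pi(\f)$ is a sum of nonnegative terms, one for each rented site, and each term depends only on that site's contract. We use the standard scaling method for knapsack problems \cite{lawler}. Round each term down to a multiple of $\Gamma/(2m)$. This lowers the value of any affordable decision by at most $\Gamma/2$. Then process the sites in order, keeping for each rounded total the cheapest affordable partial decision that attains it. There are at most $1+2m\overline W/\Gamma$ such totals. The largest total attained at the end gives a valid $\hat\f$.

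Finally, $1/\epsilon\le\sqrt T$ and $2^J\le2\sqrt T$. Hence $1/\epsilon_j$, $1/\gamma_j$, $1/\Gamma$, $\overline W$ and $Q$ are all bounded by polynomials in $N$ and $T$, which proves the theorem. \hfill$\square$

\end{document}
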